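# A Short Convergence Proof for Parallel Multisplitting Chaotic GUSAOR Methods for H-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Zhang, Li, Gu, and Liu (2014) for the multisplitting chaotic generalized USAOR method. The assumptions are those of that theorem: $A=I-B$ is an $H$-matrix, the splittings are compatible with its comparison matrix, the acceleration parameters lie in $[0,1]$, and the relaxation parameters lie in $(0,2/(1+\rho(|B|)))$. One elementary inequality, applied to the unsolved equations of the method, shows both that the method is well defined and that it contracts. The original theorem also asserts that the parameter conditions are necessary. We disprove this assertion and show instead that the bound $2/(1+\rho(|B|))$ is sharp over the class of admissible data. The relaxed and asynchronous variants are treated as well.

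## 1. Introduction

Consider the linear system
$$Ax=b,\tag{1}$$
with $A\in\mathbb R^{n\times n}$ nonsingular and solution $x^*$. In the multisplitting methods of O'Leary and White [2], several processors work with different splittings of $A$, and their results are averaged. Chaotic iterations go back to Chazan and Miranker [3], and Bru, Elsner, and Neumann [4] formulated multisplitting models for them. Relaxed methods for $H$-matrices were analyzed by Frommer and Mayer [5], Song and Yuan [6], and Fuster, Migallón, and Penadés [7], among others. Zhang, Li, Gu, and Liu [1] extended this work to the generalized unsymmetric accelerated overrelaxation (GUSAOR) method.

To describe that method, let $A=I-L_l-U_l$ for $l=1,\dots,s$, and let $E_1,\dots,E_s$ be nonnegative diagonal matrices with sum $I$. Take real numbers $\alpha,\beta$ and diagonal matrices $\phi=\operatorname{diag}(\beta_1,\dots,\beta_n)$, $\psi=\operatorname{diag}(\gamma_1,\dots,\gamma_n)$. One sweep $z=F_l(x)$ of processor $l$ consists of the two half-steps
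$$
\begin{aligned}
y&=(I-\phi)x+\phi\,[\alpha L_ly+((1-\alpha)L_l+U_l)x+b],\\
z&=(I-\psi)y+\psi\,[\beta U_lz+((1-\beta)U_l+L_l)y+b].
\end{aligned}\tag{2}
$$
When these equations are uniquely solvable, $F_l$ is affine with linear part
$$H_l=(I-\beta\psi U_l)^{-1}[I-\psi+(1-\beta)\psi U_l+\psi L_l]\,(I-\alpha\phi L_l)^{-1}[I-\phi+(1-\alpha)\phi L_l+\phi U_l].$$

*Remark 1.* The matrices $H_l$ are exactly those of [1]. The constant vector printed in [1, (8)] omits the factors $\phi$ and $\psi$ in front of $b$. This must be a misprint: for $A=I$ and $\phi=\psi=tI$ it gives the fixed point $b/t$. We use the consistent form (2). The proof in [1] concerns only the iteration matrices, and our bounds for them do not depend on this correction.

The customary convergence proof, followed in [1], first solves each half-step to obtain a matrix $M^{-1}N$. It shows that $M$ is an $H$-matrix, applies Ostrowski's inequality $|M^{-1}|\le\langle M\rangle^{-1}$, and bounds $\langle M\rangle^{-1}|N|$ by means of an $M$-splitting lemma or a Perron vector. Wihler's generalized Sassenfeld criterion [8] also passes through $\langle M\rangle^{-1}$.

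In this paper we leave (2) unsolved. Each new vector is then bounded by a factor $q<1$ times the larger of the old and new norms, and this already forces contraction. The proof of the main theorem needs neither Ostrowski's inequality, nor splitting theory, nor the Perron–Frobenius theorem. It also makes no distinction between under- and overrelaxation.

The ingredients are classical. Comparing with the largest component is the textbook argument for the Gauss–Seidel method under strict diagonal dominance; Bertsekas and Tsitsiklis [9, Section 3.1] give a version for maximum-norm contractions. The closest estimate known to us is Hu's bound [10],
$$\|M^{-1}N\|_\infty\le\max_i\frac{(|N|e)_i}{(\langle M\rangle e)_i},$$
for strictly diagonally dominant $M$. Our Lemma 3 is a variant that needs no separate check of dominance and no estimate of a quotient. Weighted maximum norms are standard for chaotic iterations [3, 9]. Our contribution is the reduction of the whole theorem to this one inequality, together with the correction of its converse.

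Section 2 contains the notation and the inequality. Section 3 proves the main theorem and its sharpness. Section 4 treats the relaxed and asynchronous methods. Section 5 gives two counterexamples, and Section 6 concludes.

## 2. Notation and Preliminaries

Inequalities and absolute values of vectors and matrices are entrywise. We write $e=(1,\dots,1)^T$, and $\rho(C)$ for the spectral radius of $C$. For $v>0$, put
$$\|x\|_v=\max_i |x_i|/v_i,$$
so that $\|x\|_v\le m$ means $|x|\le mv$. The induced matrix norm $\|C\|_v$ is the least $c$ with $|C|v\le cv$. It equals $\|P^{-1}CP\|_\infty$ for $P=\operatorname{diag}(v)$. We use two standard facts: $\rho(C)\le\|C\|_v$, and $\sum_{j\ge0}C^j$ converges to $(I-C)^{-1}$ when $\rho(C)<1$.

**Definition 2.** The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. We call $A$ an *$H$-matrix* if $\langle A\rangle$ is nonsingular and $\langle A\rangle^{-1}\ge0$.

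For $D=\operatorname{diag}(d_1,\dots,d_n)\ge0$ and $r\ge 0$, define
$$q_D(r)=\max_i\,(|1-d_i|+d_ir).$$
Since $|1-d|+dr=\max\{1-d(1-r),\ d(1+r)-1\}$, we have
$$|1-d|+dr<1\qquad\text{whenever } 0\le r<1\text{ and }0<d<\frac2{1+r}.\tag{3}$$

**Lemma 3.** *Let $v>0$, let $D\ge0$ be diagonal, and suppose that $(|S|+|T|)v\le rv$ and $q=q_D(r)<1$. If*
$$y=(I-D)x+D(Sy+Tx),$$
*then $\|y\|_v\le q\|x\|_v$. In particular, $I-DS$ is nonsingular.*

*Proof.* Put $m=\max\{\|x\|_v,\|y\|_v\}$. Then
$$|y|\le m\,|I-D|v+m\,D(|S|+|T|)v\le qm\,v,$$
so $\|y\|_v\le qm$. Since $q<1$, this excludes $\|y\|_v>\|x\|_v$. Hence $m=\|x\|_v$, which is the claim. Taking $x=0$ shows that $y=DSy$ implies $y=0$. ∎

## 3. Convergence of the Multisplitting Chaotic Method

Let $\mu_{l,k}\ge1$ be arbitrary integers, and let $F_l^{\mu}$ denote the $\mu$-fold composition of $F_l$. An algorithm is said to *converge* if $x^{(k)}\to x^*$ for every $x^{(0)}$.

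**Algorithm 4** ([1, Algorithm 5]). For $k=0,1,\dots$, compute
$$x^{(k+1)}=\sum_{l=1}^sE_lF_l^{\mu_{l,k}}(x^{(k)}).$$

**Algorithm 5** ([1, Algorithms 7 and 9]). Given $\omega>0$, for $k=0,1,\dots$, compute
$$x^{(k+1)}=\Big(I-\omega\sum_{l\in P_k}E_l\Big)x^{(k)}+\omega\sum_{l\in P_k}E_lF_l^{\mu_{l,k}}(\tilde x^{(k)}),\qquad \tilde x^{(k)}_i=x_i^{(\tau(i,k))}.$$
Here $P_k\subseteq\{1,\dots,s\}$, and each $l$ belongs to infinitely many $P_k$. The indices satisfy $0\le\tau(i,k)\le k$ and $\tau(i,k)\to\infty$ as $k\to\infty$, which holds in particular for bounded delays.

Algorithm 7 of [1] is the case $P_k=\{1,\dots,s\}$, $\tau(i,k)=k$. For Algorithm 9 of [1], we have restored the factor $x^{(k)}$ missing from the printed formula and made the condition on the delays explicit.

The following theorem contains the sufficiency assertion of [1, Theorem 11] in full.

**Theorem 6.** *Let $A=I-B$ be an $H$-matrix, put $\rho=\rho(|B|)$, and assume that*
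$$B=L_l+U_l,\qquad |B|=|L_l|+|U_l|\quad(l=1,\dots,s),\qquad \langle A\rangle=I-|B|.\tag{4}$$
*Assume also that*
$$0\le\alpha,\beta\le1,\qquad 0<\beta_i,\gamma_i<\frac2{1+\rho}\quad(i=1,\dots,n).\tag{5}$$
*Then Algorithm 4 is well defined and converges. More precisely, there are $v>0$ and $\kappa<1$, independent of the $\mu_{l,k}$, such that $\|H_l\|_v\le\kappa$ for all $l$ and*
$$\|x^{(k+1)}-x^*\|_v\le\kappa\,\|x^{(k)}-x^*\|_v .$$

*Proof.* The vector $u=\langle A\rangle^{-1}e\ge0$ satisfies $u=e+|B|u$. Thus $u>0$ and $|B|u<u$, so $\rho<1$. By (3) and (5), $q_\phi(\rho)<1$ and $q_\psi(\rho)<1$. Choose $r>\rho$ so close to $\rho$ that $q_\phi(r)<1$ and $q_\psi(r)<1$, and set
$$v=\sum_{j\ge0}r^{-j}|B|^je,\qquad\kappa=q_\phi(r)\,q_\psi(r).$$
Then $v\ge e$ and $|B|v=r(v-e)\le rv$.

With $b=0$, the two lines of (2) are the equation of Lemma 3 for
$$(D,S,T)=(\phi,\ \alpha L_l,\ (1-\alpha)L_l+U_l)\quad\text{and}\quad(\psi,\ \beta U_l,\ (1-\beta)U_l+L_l).\tag{6}$$
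In both cases $|S|+|T|\le|L_l|+|U_l|=|B|$, because $\alpha,\beta\in[0,1]$. The lemma shows that (2) is uniquely solvable and that $\|H_l\|_v\le\kappa$.

Finally, $x=y=z=x^*$ satisfies (2), so $F_l(x)-x^*=H_l(x-x^*)$. With $m=\|x^{(k)}-x^*\|_v$, we obtain
$$|x^{(k+1)}-x^*|\le\sum_lE_l\,\big|H_l^{\mu_{l,k}}(x^{(k)}-x^*)\big|\le\sum_lE_l\,\kappa m\,v=\kappa m\,v.\qquad∎$$

*Remark 7.* The hypothesis in [1] that $L_l$ is strictly lower triangular was not used. The same $v$ serves both half-steps and all processors, so the contraction factors simply multiply.

Theorem 11 of [1] is worded with "if and only if", although only sufficiency is argued there. Necessity is false, as Example 1 below shows. The following converse does hold.

**Theorem 8.** *Let $J\ge0$ have zero diagonal and $\rho=\rho(J)<1$, and let $t>0$. Algorithm 4 converges for all data satisfying (4) with $|B|=J$, $\alpha,\beta\in[0,1]$, and $\beta_i,\gamma_i\in(0,t]$ if and only if $t<2/(1+\rho)$.*

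*Proof.* Every such $A$ is an $H$-matrix, since $(I-J)^{-1}=\sum_jJ^j\ge0$. Sufficiency therefore follows from Theorem 6.

Now let $t\ge2/(1+\rho)$. Take $A=I+J$, $s=1$, $L_1=0$, $U_1=-J$, $\alpha=\beta=0$, $\phi=\psi=tI$, and $\mu_{1,k}=1$. Then $H_1=((1-t)I-tJ)^2$. By the Perron–Frobenius theorem for nonnegative matrices [11], $Jw=\rho w$ for some real $w\ne0$. Hence
$$H_1w=(t(1+\rho)-1)^2\,w,$$
and the factor is at least $1$. The iterates starting from $x^*+w$ do not tend to $x^*$. ∎

## 4. Convergence of the Relaxed and Asynchronous Methods

The remaining convergence results of [1] follow from Theorem 6 and a standard type of argument for asynchronous contractions (compare [3, 9]). We include that argument for completeness.

**Lemma 9.** *Suppose that the sweeps (2) are well defined and that $\|H_l\|_w\le\kappa<1$ for some $w>0$ and all $l$. If $0<\omega<2/(1+\kappa)$, then Algorithm 5 converges.*

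*Proof.* By (3), $\sigma=|1-\omega|+\omega\kappa<1$. Fix $i$, and put
$$a_k=|x_i^{(k)}-x_i^*|/w_i,\qquad c_k=\sum_{l\in P_k}(E_l)_{ii}\in[0,1].$$
Note that $|1-\omega c_k|\le1-c_k+c_k|1-\omega|$. Therefore, if $\|x^{(k)}-x^*\|_w\le m$ and $\|\tilde x^{(k)}-x^*\|_w\le m$, then
$$a_{k+1}\le|1-\omega c_k|\,a_k+\omega c_k\kappa m\le(1-c_k)a_k+c_k\sigma m.\tag{7}$$
By induction, no error has norm larger than $\|x^{(0)}-x^*\|_w$. So $m^*=\limsup_k\|x^{(k)}-x^*\|_w$ is finite.

Let $m>m^*$. Since all the indices $\tau(j,k)$ tend to infinity, (7) holds for all large $k$; that is,
$$a_{k+1}-\sigma m\le(1-c_k)(a_k-\sigma m).$$
Some $l$ has $(E_l)_{ii}\ge1/s$, so $c_k\ge1/s$ infinitely often. Hence $\limsup_k a_k\le\sigma m$. This holds for every $i$ and every $m>m^*$, so $m^*\le\sigma m^*$ and $m^*=0$. ∎

To state the ranges of $\omega$ used in [1], define
$$
\begin{aligned}
K_l^{1}&=(I-\beta\psi|U_l|)^{-1}\big[\,|I-\psi|+(1-\beta)\psi|U_l|+\psi|L_l|\,\big],\\
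K_l^{2}&=(I-\alpha\phi|L_l|)^{-1}\big[\,|I-\phi|+(1-\alpha)\phi|L_l|+\phi|U_l|\,\big].
\end{aligned}
$$
These inverses exist under the hypotheses of Theorem 6, by Lemma 3 applied to $|S|$ and $|T|$. For any one vector $p>0$, put
$$\theta=\max_l\|K_l^{1}\|_p\,\|K_l^{2}\|_p,\qquad\theta'=q_\phi(\|B\|_\infty)\,q_\psi(\|B\|_\infty).$$

**Theorem 10.** *Under the hypotheses of Theorem 6, Algorithm 5 converges in each of the following cases:*

1. *$0<\omega\le1$;*
2. *$0<\omega<2/(1+\theta)$;*
3. *$0<\omega<2/(1+\theta')$, and $\beta_i,\gamma_i<2/(1+\|B\|_\infty)$ for all $i$.*

*Proof.* Case 1 follows from Theorem 6 and Lemma 9, since $1<2/(1+\kappa)$.

In case 2, take $v$ and $r$ from the proof of Theorem 6. Both triples in (6) satisfy $D|S|v\le rDv\le q_D(r)v$, with $q_D(r)<1$. The Neumann series therefore gives $|(I-DS)^{-1}|\le(I-D|S|)^{-1}$. Thus $|H_l|\le K_l^{1}K_l^{2}$, and $\|H_l\|_p\le\theta$. If $\theta<1$, apply Lemma 9. Otherwise $\omega<1$, and case 1 applies.

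In case 3, suppose first that $\|B\|_\infty<1$. By (3) and Lemma 3 with $v=e$ and $r=\|B\|_\infty$, we have $\|H_l\|_\infty\le\theta'<1$, and Lemma 9 applies. If $\|B\|_\infty\ge1$, then $\theta'\ge1$, so $\omega<1$ and case 1 applies. ∎

*Remark 11.* Case 2 gives the sufficiency assertions of [1, Theorems 12 and 13], for the single scaling $P=\operatorname{diag}(p)$ named in their hypotheses. The formula for $\theta$ in [1] writes $P_1$ and $P_2$; Example 2 shows that these cannot be chosen independently.

Case 3 gives the sufficiency assertions of [1, Theorems 16 and 18], with $\theta'$ as defined in the proof of the former. Indeed, $\rho\le\|B\|_\infty$, and an irreducible matrix that is diagonally dominant, strictly so in at least one row, is an $H$-matrix [11]. We did not need the sequence $\{P_k\}$ to be regulated.

## 5. Examples

**Example 1** (the parameter conditions are not necessary). Let
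$$A=\begin{pmatrix}1&-\frac12\\-\frac12&1\end{pmatrix},\qquad\alpha=\beta=0,\qquad\phi=\tfrac32I,\qquad\psi=I,$$
with any multisplitting satisfying (4). Here $\rho=\|B\|_\infty=\frac12$. Since $\beta_i=\frac32>\frac43=2/(1+\rho)$, condition (5) fails. Nevertheless,
$$H_l=B\big(\tfrac32B-\tfrac12I\big)=\begin{pmatrix}\frac38&-\frac14\\-\frac14&\frac38\end{pmatrix},\qquad\|H_l\|_\infty=\tfrac58 .$$
By Lemma 9, Algorithm 5 with $\omega=1$ converges, and so does its special case Algorithm 4. The matrix $A$ is irreducible and strictly diagonally dominant. Thus the "only if" assertion fails in each of Theorems 11, 12, 13, 16, and 18 of [1].

**Example 2** (a common scaling is needed in $\theta$). Let
$$A=\begin{pmatrix}1&-\frac12\\\frac12&1\end{pmatrix},\qquad s=1,\qquad\alpha=\beta=1,\qquad\phi=\psi=I,$$
and let $L_1,U_1$ be the strictly lower and upper triangular parts of $B$. Then
$$H_1=\begin{pmatrix}0&-\frac18\\0&-\frac14\end{pmatrix},\qquad K_1^{1}=\begin{pmatrix}\frac14&0\\\frac12&0\end{pmatrix},\qquad K_1^{2}=\begin{pmatrix}0&\frac12\\0&\frac14\end{pmatrix}.$$
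The vectors $p_1=(2,3)^T$ and $p_2=(3,2)^T$ both satisfy $\langle A\rangle p_j>0$, and $\|K_1^{1}\|_{p_1}=\|K_1^{2}\|_{p_2}=\frac13$. Using both scalings would give $\theta=\frac19$ and permit every $\omega<\frac95$. For $\omega=\frac{17}{10}$, however, the matrix $(1-\omega)I+\omega H_1$ has the eigenvalue $-\frac98$. The relaxed method with $\mu_{1,k}=1$ and no delays then fails to converge.

## 6. Conclusions

Under conditions (4) and (5), convergence of the multisplitting chaotic GUSAOR method for $H$-matrices follows from one weight vector and one application of the triangle inequality to each half-step. The same estimate yields the relaxed and asynchronous results of [1], read as in Remarks 1 and 11 and Algorithm 5. The parameter conditions are not necessary for an individual problem, but the bound $2/(1+\rho)$ cannot be raised for the class as a whole.
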